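# Lipschitz Stability in the Mean for Nonconvex Parametric Optimization Problems with Polyhedral Feasible Set Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimizers of $h(x)+p^{\mathsf T}x$ subject to $x\in F(q)$, where $h$ is any function with locally Lipschitz gradient and the graph of $F$ is a finite union of convex polyhedra. For fixed $p$, these minimizers may jump as $q$ varies. We show that they obey a two-sided Lipschitz estimate after integration over $p$. Let $p$ range over an open set and $q$ over a convex set, and suppose that optimal solutions exist and are bounded, locally in $p$ and uniformly in $q$. Then the optimal solution, viewed as a locally integrable function of $p$, depends Lipschitz continuously on $q$ if and only if the optimal value function is upper semicontinuous. No convexity or algebraic structure of $h$, constraint qualification or second-order condition is needed. The proof rests on a uniform area bound for the set of cost vectors at which two polytopes tie. For bounded $F$, this bound also shows that the regions of constant optimal active set have locally finite perimeter. For graph-convex $F$ with bounded values we obtain an explicit Lipschitz constant, which is best possible for Gaussian $p$, and weak convexity of the expected optimal value. The main theorem fails for Hölder continuous gradients and for smooth convex constraints.

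**Keywords** Polyhedral multifunction · Lipschitz stability · Global minimizers · Optimal value function · Random linear costs · Sets of finite perimeter

## 1 Introduction

This paper concerns the dependence of global solutions on the parameter $q$ in the problem

$$P(p,q):\quad f(x,p):=h(x)+p^{\mathsf T}x\to\min_x\ \text{ subject to }\ x\in F(q). \tag{1.1}$$

Here $(p,q)\in\mathbb R^n\times\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R$ is of class $C^{1,1}$, that is, differentiable with locally Lipschitz gradient. The mapping $F:\mathbb R^m\rightrightarrows\mathbb R^n$ is *polyhedral*: its graph is a finite union of convex polyhedra. Such mappings describe linear inequalities, disjunctions, linear complementarity constraints and bounded integer variables. We write

$$\varphi(p,q):=\inf\{f(x,p)\mid x\in F(q)\},\qquad \Psi(p,q):=\{x\in F(q)\mid f(x,p)=\varphi(p,q)\}$$

for the *optimal value function* and the *optimal set mapping*.

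The Lipschitz theory of (1.1) without regularity conditions is mainly a theory of quadratic $h$. If the graph of $F$ is convex and $h$ is linear or convex quadratic, then $\Psi$ is polyhedral and therefore upper Lipschitz continuous (Robinson 1981). In this case $\Psi(p,\cdot)$ is even Lipschitz on its domain (Mangasarian and Shiau 1987, Klatte and Thiere 1995). Klatte (1985) established the upper Lipschitz property for indefinite quadratic $h$. His recent paper (Klatte 2026), which is our starting point, extends this to every polyhedral $F$, provided that $\varphi$ is upper semicontinuous. Other recent work gives exact moduli in the convex case (Camacho et al. 2023, Cánovas et al. 2025) and upper Hölder estimates for problems with a ball constraint (Wang and Hu 2026).

Klatte's theorem derives a quantitative property of solutions from a qualitative property of values. It has two limitations, and neither can be removed for fixed $p$. First, the estimate is one-sided and holds in a neighborhood that depends on the reference point. Indeed, the minimizer of $x_1x_2$ on $[0,1]\times\{q\}$ jumps at $q=0$, although $\varphi$ is continuous. Secondly, it does not extend to general smooth $h$: the minimizer of $x_1^4+x_1x_2$ on $[-1,1]\times\{q\}$ moves like $|q|^{1/3}$.

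We show that both limitations disappear when one averages over the linear term. Let $p$ vary in an open set $\Omega$ and $q$ in a convex set $D$. Assume that optimal solutions exist and remain bounded when $p$ stays in a compact subset of $\Omega$. For each $q$, the solution $x_q(p)$ is then unique for almost every $p$. Our main result, Theorem 3.1, says that $\varphi$ is upper semicontinuous on $\Omega\times D$ **if and only if** every compact $W\subset\Omega$ admits a constant $K$ with

$$\int_W\|x_q(p)-x_{q'}(p)\|\,dp\le K\|q-q'\|\qquad\text{for all }q,q'\in D. \tag{1.2}$$

This holds for every $C^{1,1}$ function $h$ and every polyhedral $F$. The same $p$ appears in both problems, and the jumps of the solution are included in the integral.

The main difficulty is that the solution may switch between pieces of $F$ whose optimal values are almost equal. We prove that, for two polytopes and $p$ in a bounded set,

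$$\int_{\{p\,:\ \text{the two optimal values differ by at most }\delta\}}\big(\text{distance between the two minimizers}\big)\,dp=O(\delta). \tag{1.3}$$

The bound is uniform over all polytopes in a fixed ball that are described by a fixed finite set of normals, however they overlap or degenerate. It also gives a structural result (Theorem 3.2). In linear and convex quadratic programming, the regions of constant optimal active set have polyhedral closures (Bank et al. 1982). In (1.1) with bounded $F$, these regions in $p$-space still have locally finite perimeter, uniformly in $q$.

Linear perturbations have long been used to obtain regularity. For sufficiently smooth programs, second-order conditions hold at local solutions for almost all parameters (Spingarn and Rockafellar 1979). This does not control switches between different local solutions. The closest predecessor of (1.2) that we know is the stability estimate of Suggala and Netrapalli (2020), which builds on Agarwal et al. (2019). For a *fixed* bounded feasible set and exponentially distributed $p$, it bounds the expected displacement of a global minimizer by a multiple of the Lipschitz constant of a perturbation of the objective. This does not cover (1.1). The sets $F(q)$ may change their dimension and topology, and the penalty $\operatorname{dist}(\cdot,F(q))$ need not vary continuously in the Lipschitz seminorm. Lipschitz estimates for optimal *values* over unions of polyhedra appear in Ahmed et al. (2022). Example 4.3 below shows that Lipschitz values alone do not imply (1.2).

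Section 2 collects notation and known facts. Section 3 proves three propositions and then the two main theorems. Section 4 gives the explicit constant and the weak convexity result for graph-convex $F$, followed by examples on sharpness.

## 2 Terminology and preliminaries

We use the Euclidean norm and the associated matrix norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $\pi_T$ is the orthogonal projection onto a subspace $T$. "Almost every" refers to Lebesgue measure. Semicontinuity on a set is always meant relative to that set. We fix a representation

$$F(q)=\bigcup_{j=1}^N F_j(q),\qquad F_j(q)=\{x\mid A^jx+B^jq\le b^j\}, \tag{2.1}$$

and put $J(q):=\{j\mid F_j(q)\ne\emptyset\}$. Each set $\operatorname{dom}F_j=\{q\mid F_j(q)\neq\emptyset\}$ is a convex polyhedron. We call $F$ *graph-convex* if one piece suffices, and *bounded* if all sets $F(q)$ lie in one bounded set.

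**Lemma 2.1.** (Walkup and Wets 1969) *Each $F_j$ is Lipschitz on $\operatorname{dom}F_j$ with respect to the Hausdorff distance.*

For a nonempty compact set $X\subset\mathbb R^n$, let $\psi_X(p):=\min_{x\in X}f(x,p)$. This function is concave and Lipschitz, and every minimizer is a supergradient of it at $p$. Rademacher's theorem therefore gives the following fact.

**Lemma 2.2.** *For almost every $p$, the function $f(\cdot,p)$ has a unique minimizer on $X$, namely $\xi_X(p):=\nabla\psi_X(p)$.*

We also need some standard facts on total variation, see Ambrosio et al. (2000, Chapts. 2 and 3). The *perimeter* of a set in an open set $W$ is the total variation of its indicator function in $W$. By $\mathcal H^{n-1}$ we denote $(n-1)$-dimensional Hausdorff measure.

**Lemma 2.3.** *Let $W\subset\mathbb R^n$ be open and bounded.*

*(a) If $G$ is Lipschitz and $\alpha<\beta$, then the total variation of $\min\{\beta,\max\{\alpha,G\}\}$ in $W$ equals*

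$$\int_{W\cap\{\alpha\le G\le\beta\}}\|\nabla G\|\,dp=\int_\alpha^\beta\mathcal H^{n-1}(W\cap\{G=\tau\})\,d\tau .$$

*(b) The total variation in $W$ is lower semicontinuous with respect to convergence in $L^1(W)$.*

*(c) The perimeter in $W$ is invariant under complements and subadditive under finite unions and intersections.*

The main theorem uses the following assumption.

**Assumption (A).** The set $\Omega\subset\mathbb R^n$ is open, the set $D\subset\mathbb R^m$ is convex, $\Psi$ has nonempty values on $\Omega\times D$, and $\Psi(W\times D)$ is bounded for each compact $W\subset\Omega$.

For example, (A) holds with $\Omega=\mathbb R^n$ if $F$ is bounded and $D$ is a convex subset of $\operatorname{dom}F$. Under (A), intersecting $F(q)$ with a large box changes neither $\varphi$ nor $\Psi$ on $W\times D$. Hence Lemma 2.2 shows that for each $q\in D$,

$$\Psi(p,q)=\{x_q(p)\},\qquad x_q(p):=\nabla_p\varphi(p,q),$$

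for almost every $p\in\Omega$. We say that $\Psi$ is *Lipschitz in the mean* on $\Omega\times D$ if, for each compact $W\subset\Omega$, (1.2) holds with some $K$.

## 3 Lipschitz stability in the mean

Proposition 3.1 treats the motion of the solution within one piece of $F$. Propositions 3.2 and 3.3 treat switches between pieces and establish (1.3). The theorems follow by combining these estimates.

Consider first a graph-convex mapping $F(q)=\{x\mid Ax+Bq\le b\}$ with nonempty domain and bounded values. Then $A$ has rank $n$. A *basis* is a set $I$ of $n$ row indices for which $A_I$ is nonsingular. Put

$$\kappa:=\max_{I\text{ basis}}\|A_I^{-1}B_I\|,\qquad v(c,q):=\min_{x\in F(q)}c^{\mathsf T}x. \tag{3.1}$$

The next proof shows that $\varphi$ satisfies a Hamilton–Jacobi equation along segments in $q$. It then converts bounded variation in $p$ into Lipschitz continuity in $q$, a device familiar from conservation laws (Kružkov 1970).

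**Proposition 3.1.** *Let $F$ be graph-convex with bounded values. Let $q_0,q_1\in\operatorname{dom}F$ and $q_s:=(1-s)q_0+sq_1$, and let $L$ be a Lipschitz constant of $\nabla h$ on $\bigcup_{s\in[0,1]}F(q_s)$. Suppose that $\rho\in W^{1,1}(\mathbb R^n)$ is nonnegative and that*

$$\int\max_{x\in F(q_s)}x^{\mathsf T}\nabla\rho(p)\,dp\le V\qquad\text{for all }s\in[0,1].$$

*Then*

$$\int\|x_{q_1}-x_{q_0}\|\,\rho\,dp\le\kappa\Big(\int\rho\,dp+LV\Big)\|q_1-q_0\|.$$

*Proof.* Put $\delta:=\|q_1-q_0\|$. For a basis $I$, the point $z_I(s):=A_I^{-1}(b_I-B_Iq_s)$ is affine in $s$, with $\|\dot z_I\|\le\kappa\delta$. It is feasible on a closed, possibly empty, interval. After deleting finitely many points from $[0,1]$, we are left with open intervals on which the set of feasible bases is constant.

Fix such an interval. For each $c$, linear programming theory provides a feasible basis $I$ such that $-c$ lies in the cone generated by the rows of $A_I$. This condition does not involve $s$, so $v(c,q_s)=c^{\mathsf T}z_I(s)$ throughout the interval. The function

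$$H_s(c):=\partial_s v(c,q_s)$$

is thus a difference quotient of $v$, and hence continuous in $c$. It is also a selection of the finitely many linear functions $c^{\mathsf T}\dot z_I$. Therefore $H_s$ is Lipschitz with constant $\kappa\delta$.

By Lemma 2.1, $(p,s)\mapsto\varphi(p,q_s)$ is locally Lipschitz. Take a point of differentiability with $s$ in our interval, and put $x:=x_{q_s}(p)$ and $c:=p+\nabla h(x)$. First-order optimality on the convex set $F(q_s)$ gives $c^{\mathsf T}x=v(c,q_s)$. Write $x=\sum_I\lambda_Iz_I(s)$ as a convex combination over the feasible bases, and let $z(s'):=\sum_I\lambda_Iz_I(s')$. The functions

$$s'\mapsto c^{\mathsf T}z(s')-v(c,q_{s'}),\qquad s'\mapsto f(z(s'),p)-\varphi(p,q_{s'})$$

are nonnegative near $s$ and vanish at $s$. Their derivatives at $s$ vanish, too. Consequently,

$$\partial_s\varphi(p,q_s)=H_s\big(p+\nabla h(x_{q_s}(p))\big)=:g_s(p)\qquad\text{for almost every }(p,s). \tag{3.2}$$

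Let $\zeta=\rho\zeta_0$, where $\zeta_0$ is a smooth, compactly supported vector field with $\|\zeta_0\|\le1$. Integration by parts and (3.2) give

$$\int(x_{q_1}-x_{q_0})^{\mathsf T}\zeta\,dp=-\int_0^1\!\!\int g_s\operatorname{div}\zeta\,dp\,ds. \tag{3.3}$$

Fix $s$, and let $x^\varepsilon$ be the convolution of $x_{q_s}$ with a standard mollifier. It takes values in $F(q_s)$ and is the gradient of a smooth concave function. Its Jacobian is thus symmetric and negative semidefinite, with norm at most $-\operatorname{div}x^\varepsilon$. Hence $g^\varepsilon(p):=H_s(p+\nabla h(x^\varepsilon(p)))$ satisfies $\|\nabla g^\varepsilon\|\le\kappa\delta(1-L\operatorname{div}x^\varepsilon)$ almost everywhere, and

$$-\int g^\varepsilon\operatorname{div}\zeta\le\int\rho\|\nabla g^\varepsilon\|\le\kappa\delta\Big(\int\rho+L\int (x^\varepsilon)^{\mathsf T}\nabla\rho\Big)\le\kappa\delta\Big(\int\rho+LV\Big).$$

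As $\varepsilon\downarrow0$, the functions $g^\varepsilon$ converge to $g_s$ almost everywhere and are locally uniformly bounded. So the same bound holds for $g_s$. Insert it into (3.3) and take the supremum over $\zeta_0$. $\square$

In the next two propositions we assume that $\nabla h$ is Lipschitz on all of $\mathbb R^n$ with constant $L$. Only bounded feasible sets occur, so this can be arranged by multiplying $h$ by a smooth cutoff function. For nonempty compact sets $X_1,X_2$ and a measurable set $W$, define

$$\mu(X_1,X_2;W):=\sup_{\alpha<\beta}\ \frac1{\beta-\alpha}\int_{W\cap\{\alpha\le\psi_{X_2}-\psi_{X_1}\le\beta\}}\|\xi_{X_2}-\xi_{X_1}\|\,dp. \tag{3.4}$$

We call the pair $(X_1,X_2)$ *split* if there are a subspace $Y$, a unit vector $e\in Y^\perp$ and compact sets $Q\subset Y$ and $Z_1,Z_2\subset Y^\perp$ such that

$$X_j=Z_j+Q\quad(j=1,2),\qquad e^{\mathsf T}(z^2-z^1)\ge\tfrac12\|z^2-z^1\|\quad\text{for all }z^1\in Z_1,\ z^2\in Z_2. \tag{3.5}$$

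The two sets may touch, and the following bound does not depend on their distance.

**Proposition 3.2.** *Let $(X_1,X_2)$ be a split pair contained in a ball of radius $r$, and let $W$ be any ball of radius $r$. Then*

$$\mu(X_1,X_2;W)\le(3+24L)(4r)^{n-1}.$$

*Proof.* Write $\psi_j:=\psi_{X_j}$ and $G:=\psi_2-\psi_1$, so that $\nabla G=\xi_{X_2}-\xi_{X_1}$ almost everywhere. If $n=1$, then $G$ is monotone and $\mu\le1$. Let $n\ge2$.

*Step 1: Reduction to finite sets.* Approximate $Q$, $Z_1$ and $Z_2$ by finite subsets, and shift the last of these by $\varepsilon e$, where $\varepsilon\downarrow 0$. This preserves (3.5), and the corresponding functions $G$ converge locally uniformly. By Lemma 2.3 (a), (b), it suffices to prove the bound when $X_1\cup X_2$ is finite, has diameter at most $3r$, and satisfies $\max_{X_1}e^{\mathsf T}x<\min_{X_2}e^{\mathsf T}x$.

Moving the origin of the $x$-space does not change $G$. We may therefore assume that $0\in\operatorname{conv}(X_1\cup X_2)$, and that $e^{\mathsf T}x$ is negative on $X_1$ and positive on $X_2$. In orthonormal coordinates with first axis $e$, write

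$$x=(t,y),\qquad p=(\lambda,u),\qquad y,u\in\mathbb R^{n-1}.$$

Fix $\tau\in\mathbb R$. The function $G$ is piecewise affine, and its slopes in $\lambda$ are bounded below by a positive number. So $\{G=\tau\}$ is the graph $\lambda=\theta(u)$ of a continuous piecewise affine function on $\mathbb R^{n-1}$. Put

$$p(u):=(\theta(u),u),\qquad \omega(u):=\psi_1(p(u))=\psi_2(p(u))-\tau,\qquad S:=\sqrt{1+\|\nabla\theta\|^2}.$$

Let $U$ be the projection of $W$ onto the $u$-space. By Lemma 2.3 (a), it is enough to show

$$\int_US\,du\le(3+24L)(4r)^{n-1}. \tag{3.6}$$

Choose a finite hyperplane arrangement in $\mathbb R^{n-1}$ such that on each of its closed full-dimensional cells, $\theta$ is affine and $f(\cdot,p(u))$ has a minimizer $x^j=(t_j,y_j)$ on $X_j$ that does not depend on $u$, for $j=1,2$. On such a cell, $\nabla\omega=y_j+t_j\nabla\theta$ for both $j$. With $x^0:=(0,\nabla\omega)$, this reads $x^j-x^0=t_j(1,-\nabla\theta)$. Since $t_1<0<t_2$, the point $x^0$ lies on the segment $[x^1,x^2]$. Thus

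$$\|x^j-x^0\|=|t_j|S\le3r,\qquad\|\nabla\omega\|\le3r. \tag{3.7}$$

*Step 2: A Lipschitz comparison function.* Let $\mathcal M_j$ be the set of all $(u,x)$ such that $x$ minimizes $f(\cdot,p(u))$ on $X_j$. Take any $(u,x)\in\mathcal M_1$ and $(u',x')\in\mathcal M_2$, and put $z:=\pi_{Y^\perp}(x'-x)$. By (3.5) and Step 1,

$$x+z\in X_2,\qquad x'-z\in X_1,\qquad e^{\mathsf T}z\ge\tfrac12\|z\|>0.$$

It follows that

$$f(x',p(u'))-f(x'-z,p(u'))\le\tau\le f(x+z,p(u))-f(x,p(u)).$$

Rearranging gives

$$(p(u')-p(u))^{\mathsf T}z\le[h(x+z)-h(x)]-[h(x')-h(x'-z)]\le L\|z\|\,\|x'-z-x\|.$$

As $\|x'-z-x\|\le\|x'-x\|$, we conclude that

$$\theta(u')-\theta(u)\le2\|u'-u\|+2L\|x'-x\|. \tag{3.8}$$

Following the extension formula of McShane (1934), define

$$k(u',x'):=\inf_{(u,x)\in\mathcal M_1}\big\{\theta(u)+2\|u'-u\|+2L\|x'-x\|\big\}$$

for arbitrary $(u',x')$. Then $k\le\theta$ on $\mathcal M_1$, and (3.8) gives $k\ge\theta$ on $\mathcal M_2$. In particular $k$ is finite. It is Lipschitz with constant $2$ in its first argument and $2L$ in its second. On each cell put

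$$d(u):=\theta(u)-k(u,x^0).$$

Comparing $k(u,x^0)$ with $k(u,x^1)$ and $k(u,x^2)$, and using (3.7), we obtain

$$-2L|t_1|S\le d\le2Lt_2S,\qquad|d|\le6Lr. \tag{3.9}$$

*Step 3: A vector field with large divergence.* Define, cell by cell,

$$\nu:=\nabla\theta/S,\qquad E:=d\,\nu-6L\nabla\omega.$$

Then $\|\nu\|\le1$ and $\|E\|\le24Lr$. Within a cell, $\nu$, $\nabla\omega$ and $x^0$ are constant and $d$ is Lipschitz. Hence, almost everywhere in the cell,

$$\operatorname{div}E=\nu^{\mathsf T}\nabla d\ge\frac{\|\nabla\theta\|^2}{S}-2\ge S-3. \tag{3.10}$$

Now consider two cells, marked $-$ and $+$, with a common facet. Let $\eta$ be its unit normal pointing into the cell $+$, and write $[g]:=g^+-g^-$ for jumps across it. Since $\theta$ and $\omega$ are continuous, there are numbers $a,b$ with

$$[\nabla\theta]=a\eta,\qquad[\nabla\omega]=-b\eta.$$

Let $x^j=(t_j,y_j)$ belong to the cell $-$. The function $f(x^j,p(u))-\psi_j(p(u))$ is nonnegative, vanishes on the cell $-$, and differs from $t_j\theta-\omega$ by an affine function. Its gradient on the cell $+$ is therefore $(t_ja+b)\eta$, and $t_ja+b\ge0$. This holds for $j=1,2$, so

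$$b\ge0,\qquad-\frac b{t_2}\le a\le\frac b{|t_1|}. \tag{3.11}$$

The map $w\mapsto w/\sqrt{1+\|w\|^2}$ is the gradient of a strictly convex function. Thus $\eta^{\mathsf T}[\nu]$ has the sign of $a$. Moreover $\|[\nu]\|\le2|a|/S^-$, as one sees by applying

$$\Big\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w\|}$$

to $w=(1,\nabla\theta^-)$ and $w'=(1,\nabla\theta^+)$.

The product $d^-\eta^{\mathsf T}[\nu]$ can be negative only in two cases. If $d^-<0<a$, then (3.9) bounds its modulus by $4L|t_1|a$. If $a<0<d^-$, the bound is $4Lt_2|a|$. In both cases (3.11) shows that the bound is at most $4Lb$. Furthermore, $|[d]|\le2L\|[x^0]\|=2Lb$. Altogether,

$$\eta^{\mathsf T}[E]=d^-\eta^{\mathsf T}[\nu]+[d]\,\eta^{\mathsf T}\nu^++6Lb\ge0. \tag{3.12}$$

Let $\chi(u):=\max\{0,1-\operatorname{dist}(u,U)/r\}$. Apply the divergence theorem to $\chi E$ on each cell and sum. Each common facet contributes $-\int\chi\,\eta^{\mathsf T}[E]$, which is nonpositive by (3.12). With (3.10) we get

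$$\int\chi\,(S-3)\,du\le-\int E^{\mathsf T}\nabla\chi\,du\le24L\operatorname{vol}(\operatorname{supp}\chi).$$

The support of $\chi$ is a ball of radius $2r$, whose volume is at most $(4r)^{n-1}$. This proves (3.6). $\square$

Two polytopes do not in general form a split pair. Locally, however, their faces decompose into split pairs, except near a set of codimension two. A covering of Whitney type exploits this.

**Proposition 3.3.** *Let $\mathcal A\subset\mathbb R^n$ be a finite set of unit vectors, and let $R>0$. There is a constant $K$, depending only on $n,\mathcal A,L$ and $R$, such that*

$$\mu(P_1,P_2;W)\le K$$

*for every ball $W$ of radius $R$ and all nonempty polytopes $P_1,P_2\subset B(0,R)$ of the form $P_j=\{x\mid a^{\mathsf T}x\le\beta_j(a)\ \text{for all }a\in\mathcal A\}$.*

*Proof.* The letter $K$ denotes varying constants with the stated dependence. Let $\mathcal G$ be the family of hyperplanes $\{x\mid a^{\mathsf T}x=\beta_j(a)\}$, where $a\in\mathcal A$ and $j=1,2$.

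For almost every $p$, the point $x^j=x^j(p):=\xi_{P_j}(p)$ is defined and lies in the relative interior of a face $\Phi_j$ of $P_j$. There are at most $4^{|\mathcal A|}$ pairs of faces. We fix one pair and consider only those $p\in W$ which belong to it and satisfy $x^1\ne x^2$.

Let $T_j$ be the subspace parallel to $\Phi_j$, and put $T:=T_1+T_2$ and $l:=\dim T$. These subspaces come from a finite list determined by $\mathcal A$. Optimality gives $p+\nabla h(x^j)\perp T_j$. So the vector $c=p+\nabla h(x^1)$ satisfies $\pi_{T_1}c=0$ and $\|\pi_{T_2}c\|\le L\|x^1-x^2\|$. Since $\|\pi_{T_1}\cdot\|+\|\pi_{T_2}\cdot\|$ is a norm on $T$,

$$\|\pi_T(p+\nabla h(x^1))\|\le K\|x^1-x^2\|. \tag{3.13}$$

*Step 1: Scales and blocks.* Call $H,H'\in\mathcal G$ *crossing* if the projections of their normals onto $T$ are linearly independent. In that case $(\Phi_1+T)\cap H\cap H'$ is an affine subspace of dimension $l-2$. Let $\Sigma$ be the union of these subspaces, with the convention $\operatorname{dist}(x,\emptyset)=\infty$. By linear algebra there is $c_0>0$, depending only on $\mathcal A$, such that

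$$\operatorname{dist}(x,\Sigma)\le c_0\max\{\operatorname{dist}(x,H),\operatorname{dist}(x,H')\} \tag{3.14}$$

for all $x\in\Phi_1$ and all crossing $H,H'$.

The *scale* of $p$ is the number $r\in\{2R,R,R/2,R/4,\dots\}$ determined by

$$\frac r2<\max\Big\{\|x^1-x^2\|,\ \min\Big\{R,\frac{\operatorname{dist}(x^1,\Sigma)}{10c_0}\Big\}\Big\}\le r.$$

We say that $p$ has *type I* if $\|x^1-x^2\|>r/2$, and *type II* otherwise. For type II we have $\operatorname{dist}(x^1,\Sigma)>5c_0r$.

For each scale and type, cover the set of corresponding points $(x^1(p),p)$ by *blocks* $B(\bar x,r)\times B(\bar p,r)$ whose centers form a maximal $r$-separated subset of that set. Let $m_r$ be the number of blocks of scale $r$. For $r\ge R$, clearly $m_r\le K$.

For $r<R$, we have $\operatorname{dist}(x^1,\Sigma)\le10c_0r$. Hence $m_r=0$ if $\Sigma$ is empty. Otherwise the points $x^1$ can be covered by $Kr^{-(l-2)}$ balls of radius $r$. Once $x^1$ is confined to one of these, (3.13) confines $\pi_Tp$ to a ball of radius $Kr$. The possible vectors $p$ can then be covered by $Kr^{-(n-l)}$ balls of radius $r$. Therefore $m_r\le Kr^{2-n}$, and

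$$\sum_r m_r\,r^{n-1}\le K. \tag{3.15}$$

*Step 2: Split pairs for each block.* For each block we construct at most $K$ pairs of compact sets $X_j\subset P_j\cap B(\bar x,3r)$, each of which is split or satisfies $X_1=X_2$. Every $p$ of the given scale and type that is covered by the block will satisfy $(x^1,x^2)\in X_1\times X_2$ for one of these pairs. Note that $x^1,x^2\in B(\bar x,2r)$ for such $p$.

For type I, cover $B(\bar x,2r)$ by at most $K$ balls of radius $r/20$ centered in it. Two of these balls containing $x^1$ and $x^2$ have centers at distance at least $2r/5$. Their intersections with $P_1$ and $P_2$ form a split pair, with $Y=\{0\}$ and $e$ pointing from the first center to the second.

For type II, we have $\operatorname{dist}(\bar x,\Sigma)>5c_0r$. By (3.14), no two of the hyperplanes in $\mathcal G$ that meet $B(\bar x,3r)$ are crossing. The projections of their normals onto $T$ thus span a subspace $\ell$ of dimension at most one. All these normals are orthogonal to $Y:=T\cap\ell^\perp$. Consider the cylinder

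$$\mathcal C:=\{x\mid\|\pi_Y(x-\bar x)\|\le2r,\ \|\pi_{Y^\perp}(x-\bar x)\|\le2r\},$$

which contains $B(\bar x,2r)$ and lies in $B(\bar x,3r)$. Each equation or inequality defining $\Phi_j$ either is invariant under translations in $Y$ or has a constant truth value on $\mathcal C$. Hence

$$\Phi_j\cap\mathcal C=Z_j+Q,\qquad Q:=\pi_Y\mathcal C,$$

with compact convex sets $Z_j\subset Y^\perp$. Since $Z_j-Z_j\subset\pi_{Y^\perp}T=\ell$, we can write $Z_j=w_j+I_j$, where $w_j\in T^\perp$ and $I_j\subset\ell$ is a compact interval, possibly a point.

If $I_1$ and $I_2$ meet, cut both at the endpoints of $I_1\cap I_2$. In any case, $I_1\times I_2$ is a union of at most nine products $I_1'\times I_2'$ of compact subintervals that either are equal or lie on opposite sides of some point of $\ell$, with that point allowed in both. Put $X_j:=w_j+I_j'+Q$.

- If $I_1'=I_2'$ and $w_1=w_2$, then $X_1=X_2$.
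- If $I_1'=I_2'$ and $w_1\ne w_2$, the pair is split with respect to the subspace $T$, with $e$ parallel to $w_2-w_1$.
- Otherwise, $(w_2+I_2')-(w_1+I_1')\subset(w_2-w_1)+\mathbb R_+e_1$ for a unit vector $e_1\in\ell$. Since $e_1\perp w_2-w_1$, this set lies in a circular cone of half-angle $\pi/4$ with axis in $Y^\perp$. So the pair is split with respect to $Y$.

*Step 3: Summation.* If $x^j(p)\in X_j\subset P_j$, then $\psi_{X_j}(p)=\psi_{P_j}(p)$. Outside a null set we also have $\xi_{X_j}(p)=x^j(p)$, and only countably many sets $X_j$ occur. The contribution of our pair of faces to (3.4) is therefore at most the sum of $\mu(X_1,X_2;B(\bar p,3r))$ over all blocks and their pairs. Pairs with $X_1=X_2$ contribute zero. By Proposition 3.2, every other pair contributes at most $Kr^{n-1}$. The assertion now follows from (3.15). $\square$

We can now prove the main result.

**Theorem 3.1.** *Consider (1.1) with $h$ of class $C^{1,1}$ and $F$ polyhedral, and assume (A). The following statements are equivalent.*

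*(i) The function $\varphi$ is upper semicontinuous on $\Omega\times D$.*

*(ii) For each compact $W\subset\Omega$, the map $q\mapsto x_q$ is continuous from $D$ to $L^1(W;\mathbb R^n)$.*

*(iii) The mapping $\Psi$ is Lipschitz in the mean on $\Omega\times D$.*

*Proof.* Clearly (iii) implies (ii).

Assume (ii), let $W\subset\Omega$ be a closed ball, and let $q^k\to q$ in $D$. By (A), the functions $\varphi(\cdot,q^k)$ have a common Lipschitz constant on $W$. Since $\varphi(p,q^k)=f(x_{q^k}(p),p)$ almost everywhere, they converge to $\varphi(\cdot,q)$ in $L^1(W)$. Hence they converge uniformly on $W$. So $\varphi$ is continuous on $\Omega\times D$, and (i) holds.

Now assume (i), and let $W\subset\Omega$ be compact. Intersect all sets $F_j(q)$ with a box containing $\Psi(W\times D)$. This does not change $\varphi$ or $\Psi$ on $W\times D$, so we may assume that $F$ is bounded. For $q\in\operatorname{dom}F_j$, put

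$$\varphi_j(\cdot,q):=\psi_{F_j(q)},\qquad x_q^j:=\xi_{F_j(q)}.$$

There are constants $M,K_1,K_2$ such that, whenever the sets involved are nonempty,

$$|\varphi_j(p,q)-\varphi_j(p,q')|\le M\|q-q'\|\quad(p\in W), \tag{3.16}$$

$$\int_W\|x_q^j-x_{q'}^j\|\,dp\le K_1\|q-q'\|,\qquad\mu(F_i(q),F_j(q);W)\le K_2. \tag{3.17}$$

Indeed, (3.16) follows from Lemma 2.1. The first bound in (3.17) is Proposition 3.1 with a smooth, compactly supported $\rho\ge0$ equal to $1$ on $W$. The second is Proposition 3.3, with $\mathcal A$ consisting of the normalized nonzero rows of all constraint matrices.

Consider first two points $q,q'\in D$ at distance $\delta$ for which some set $J\subset J(q)\cap J(q')$ satisfies

$$\varphi(p,q)=\min_{j\in J}\varphi_j(p,q),\qquad\varphi(p,q')=\min_{j\in J}\varphi_j(p,q')\qquad\text{for all }p\in W. \tag{3.18}$$

Given $p$, let $i$ and $j$ attain the first and the second minimum. For almost every $p$ we then have $x_q(p)=x_q^i(p)$ and $x_{q'}(p)=x_{q'}^j(p)$. By (3.16),

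$$0\le\varphi_j(p,q)-\varphi_i(p,q)\le\varphi_j(p,q')-\varphi_i(p,q')+2M\delta\le2M\delta.$$

Consequently, almost everywhere on $W$,

$$\|x_q-x_{q'}\|\le\sum_{j\in J}\|x_q^j-x_{q'}^j\|+\sum_{i,j\in J}\|x_q^j-x_q^i\|\;\mathbf 1_{\{0\le\varphi_j(\cdot,q)-\varphi_i(\cdot,q)\le2M\delta\}}.$$

Integrating and using (3.17), we obtain

$$\int_W\|x_q-x_{q'}\|\,dp\le(NK_1+2N^2MK_2)\,\|q-q'\|. \tag{3.19}$$

Finally, let $q,q'\in D$ be arbitrary. Divide $[q,q']$ into finitely many segments such that $J(\cdot)$ is constant on the relative interior of each. Fix one segment, with constant index set $J$, and let $\bar q$ be one of its endpoints. The domains of the $F_j$ are closed, so $J\subset J(\bar q)$. Letting $\tilde q$ tend to $\bar q$ from the interior of the segment, we get from (3.16) and (i)

$$\varphi(p,\bar q)\le\min_{j\in J}\varphi_j(p,\bar q)=\lim_{\tilde q\to\bar q}\varphi(p,\tilde q)\le\varphi(p,\bar q)\qquad(p\in W).$$

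Thus the endpoints of each segment satisfy (3.18). Adding the inequalities (3.19) proves (iii). $\square$

Semicontinuity was used only in the last step. If $F$ is bounded, then (3.19) holds without it whenever $J(q)=J(q')\neq\emptyset$. So $\operatorname{dom}F$ has a finite partition, independent of $h$, such that (1.2) holds on each part.

For quadratic objectives the boundedness requirement is automatic. The hypothesis of Klatte's theorem, imposed on an open set of costs, therefore gives a two-sided estimate.

**Corollary 3.1.** *Let $h(x)=x^{\mathsf T}Cx$ with $C$ symmetric, and let $F$ be polyhedral. Let $\Omega$ be open and $D$ bounded and convex. If $\Psi$ has nonempty values and $\varphi$ is upper semicontinuous on $\Omega\times D$, then $\Psi$ is Lipschitz in the mean there.*

*Proof.* For each closed ball $W\subset\Omega$, the set $W\times D$ is bounded and convex, so $\varphi$ is Lipschitz on it by (Klatte 2026, Thm. 3.3). If $p\in\operatorname{int}W$ and $q\in D$, then each $x\in\Psi(p,q)$ is a supergradient of $\varphi(\cdot,q)$ at $p$. Its norm is thus at most the Lipschitz constant. Hence (A) holds, and Theorem 3.1 applies. $\square$

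**Corollary 3.2.** *Let $F$ be polyhedral and bounded, and let $D\subset\operatorname{dom}F$ be convex. Then $\Psi$ is Lipschitz in the mean on $\mathbb R^n\times D$ for every $C^{1,1}$ function $h$ if and only if $F$ is lower semicontinuous on $D$.*

*Proof.* Lower semicontinuity of $F$ implies upper semicontinuity of $\varphi$, since an optimal point can be approximated by feasible points of nearby problems. For the converse, take $h(x)=\|x\|^2$. Then $\varphi(-2y,q)+\|y\|^2=\operatorname{dist}(y,F(q))^2$. Upper semicontinuity of this function in $q$, for every $y$, means that $F$ is lower semicontinuous. Both directions now follow from Theorem 3.1. $\square$

We turn to active sets. Put $F_{j,0}(q):=F_j(q)$. For $i\ge1$, let $F_{j,i}(q)$ be the set of points of $F_j(q)$ at which the $i$-th inequality in (2.1) is tight. Define

$$\mathcal I(p,q):=\{(j,i)\mid\Psi(p,q)\cap F_{j,i}(q)\ne\emptyset\}.$$

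If the solution is unique, $\mathcal I(p,q)$ lists the pieces containing it and their active constraints. In analogy with Bank et al. (1982), we call the level sets of $\mathcal I(\cdot,q)$ *stability sets*.

**Theorem 3.2.** *Let $h$ be of class $C^{1,1}$, and let $F$ be polyhedral and bounded. For each open ball $W$ there is a constant $K$ such that, for all $q\in\operatorname{dom}F$, every stability set has perimeter at most $K$ in $W$, and*

$$\operatorname{vol}\{p\in W\mid\mathcal I(p+\Delta,q)\ne\mathcal I(p,q)\}\le K\|\Delta\|\qquad\text{whenever }\|\Delta\|\le1.$$

*Proof.* We have $(j,i)\in\mathcal I(p,q)$ exactly when $F_{j,i}(q)\ne\emptyset$ and $\psi_{F_{j,i}(q)}(p)\le\psi_{F_k(q)}(p)$ for all $k\in J(q)$. So $\mathcal I(p,q)$ is determined by the membership of $p$ in a bounded number of sets $\{G>0\}$. Here $G=\psi_{P_2}-\psi_{P_1}$, and the polytopes $P_1,P_2$ are described by a fixed finite set of normals.

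Let $W':=W+B(0,1)$ and $g_\varepsilon:=\min\{1,\max\{0,G/\varepsilon\}\}$. Proposition 3.3 gives $\int_{W'}\|\nabla g_\varepsilon\|\le K$, uniformly in $\varepsilon$ and $q$. Hence

$$\int_W|g_\varepsilon(p+\Delta)-g_\varepsilon(p)|\,dp\le K\|\Delta\|.$$

As $\varepsilon\downarrow0$, $g_\varepsilon$ converges in $L^1(W')$ to the indicator function of $\{G>0\}$. Summing over the functions $G$ proves the volume estimate. The perimeter bound follows from Lemma 2.3 (b), (c). $\square$

**Remark 3.1.** For semialgebraic $h$, in particular for quadratic $h$, there is a shorter route to (1.2). The restrictions of $\varphi(\cdot,q)-\varphi(\cdot,q')$ to segments then have a uniformly bounded number of monotonicity intervals (van den Dries 1998). So on a box, the $L^1$ norm of the gradient of this difference is bounded by a multiple of its supremum norm. No such finiteness holds for $C^\infty$ functions. Propositions 3.1–3.3 replace it by the geometry of the constraints, and the resulting constants depend on $h$ only through local bounds on $\nabla h$ and its Lipschitz constant. Our bound for general $F$ grows at least exponentially with the dimension.

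**Remark 3.2.** The implication (i) ⇒ (iii) of Theorem 3.1 extends to two larger classes of objectives, still under (A).

(a) If $D$ is bounded, $h$ may be a $C^{1,1}$ function of $(x,q)$. Apply the theorem to the polyhedral mapping $q\mapsto F(q)\times\{q\}$. The linear cost of the added variables is constant on each feasible set and does not affect the solutions.

(b) One may add to $f$ the term $\min\{a_j^{\mathsf T}x+\gamma_j(q)\mid j\text{ with }x\in F_j(q)\}$, where the $\gamma_j$ are affine. This includes nonconvex piecewise affine costs, fixed charges and cardinality penalties. The only new ingredient is Proposition 3.3 with $\psi_{P_2}$ and $\xi_{P_2}$ evaluated at $p+a$, for a fixed vector $a$. To obtain it, fix the faces $\Phi_1,\Phi_2$ as before and distinguish two cases.

- If $a\perp T_1\cap T_2$, write $a=a'+a''$ with $a'\perp T_1$ and $a''\perp T_2$. On their respective faces, both objectives then equal $f(\cdot,p+a')$ up to constants. So Proposition 3.3 applies to the two faces.
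- Otherwise, optimality gives $L\|x^1-x^2\|\ge\|\pi_{T_1\cap T_2}a\|>0$. Boundedly many pairs of small balls, as for type I, then suffice. For each pair, add to $h$ a smooth, compactly supported function that equals $0$ on the first ball and $a^{\mathsf T}x$ on the second, and apply Proposition 3.2.

## 4 Random costs, special cases and examples

Suppose that the equivalent conditions of Theorem 3.1 hold, and let $p$ be random with a bounded density of compact support in $\Omega$. Then the probability that the solution moves by more than $\varepsilon$ is $O(\|q-q'\|/\varepsilon)$. Also, $q\mapsto\mathbb E\,\Gamma(q,x_q(p))$ is Lipschitz on $D$ for every Lipschitz function $\Gamma$. Such expectations are the leader's objectives in stochastic bilevel programming; see Burtscheidt et al. (2020) and Claus (2021) for linear lower-level problems.

For graph-convex $F$ we get an explicit constant, and also second-order information on the optimal value. For quadratic $h$, Nouiehed et al. (2019) studied representations of $\varphi$ as a difference of convex functions. The concave kinks of nonconvex value functions are an obstacle to decomposition methods in stochastic programming (Li and Cui 2022). Part (b) below shows that a random linear cost removes these kinks from the expected value.

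**Theorem 4.1.** *Let $F$ be graph-convex and polyhedral with bounded values, with $\kappa$ as in (3.1). Let $D\subset\operatorname{dom}F$ be convex, and let $\nabla h$ be Lipschitz on $F(D)$ with constant $L$. Suppose that $p$ has a finite first moment and a density $\rho\in W^{1,1}(\mathbb R^n)$ such that*

$$V:=\sup_{q\in D}\int\max_{x\in F(q)}x^{\mathsf T}\nabla\rho(p)\,dp<\infty.$$

*Put $\Lambda:=\kappa(1+LV)$. Then:*

*(a) $\mathbb E\|x_q(p)-x_{q'}(p)\|\le\Lambda\|q-q'\|$ for all $q,q'\in D$.*

*(b) The function $q\mapsto\mathbb E\,\varphi(p,q)+\tfrac12\kappa L\Lambda\|q\|^2$ is convex on $D$.*

*Proof.* Part (a) is Proposition 3.1. For (b), put $\bar\varphi(q):=\mathbb E\,\varphi(p,q)$. Given $q,q'\in D$ at distance $\delta$, let $q_s:=(1-s)q+sq'$ and $c_s:=p+\nabla h(x_{q_s}(p))$. By (3.2) and the definition of $H_s$, almost surely

$$\varphi(p,q')-\varphi(p,q)-\big(v(c_0,q')-v(c_0,q)\big)=\int_0^1\big(H_s(c_s)-H_s(c_0)\big)\,ds.$$

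The modulus of the integrand is at most $\kappa\delta L\|x_{q_s}-x_q\|$. By (a), its expectation is at most $\kappa L\Lambda\delta^2s$. Therefore

$$\bar\varphi(q')-\bar\varphi(q)\ge\mathbb E\big(v(c_0,q')-v(c_0,q)\big)-\tfrac12\kappa L\Lambda\|q'-q\|^2,$$

where $c_0$ does not depend on $q'$. Apply this at $q=(1-\lambda)q^1+\lambda q^2$ with $q'=q^1$ and $q'=q^2$, and add with weights $1-\lambda$ and $\lambda$. Since $v(c_0,\cdot)$ is convex, we get

$$(1-\lambda)\bar\varphi(q^1)+\lambda\bar\varphi(q^2)-\bar\varphi(q)\ge-\tfrac12\kappa L\Lambda\,\lambda(1-\lambda)\|q^1-q^2\|^2,$$

which is equivalent to (b). $\square$

If $p$ is Gaussian with covariance $\sigma^2I$, then

$$\Lambda=\kappa\Big(1+\frac{Lw}{\sigma}\Big),\qquad w:=\sup_{q\in D}\ \mathbb E\max_{x\in F(q)}g^{\mathsf T}x, \tag{4.1}$$

where $g$ is a standard Gaussian vector. Thus the constant $\kappa$ from linear programming is multiplied by a factor that involves the dimension only through the Gaussian width $w$ of the feasible sets. The first example shows that this factor cannot be improved.

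**Example 4.1.** Let $\kappa,L,R,\sigma>0$ be arbitrary, and take

$$h(x)=Lx_1x_2,\qquad F(q)=[0,R]\times\{\kappa q\},\qquad p\sim\mathcal N(0,\sigma^2I).$$

The constant in (3.1) is the given $\kappa$, and $w=R/\sqrt{2\pi}$. The solution is $(R,\kappa q)$ if $p_1+L\kappa q<0$, and $(0,\kappa q)$ if $p_1+L\kappa q>0$. For $q>0$, the first coordinates of $x_q$ and $x_0$ differ with probability $L\kappa q/(\sigma\sqrt{2\pi})+o(q)$. Hence

$$\lim_{q\downarrow0}\frac{\mathbb E\|x_q-x_0\|}{q}=\kappa+\frac{RL\kappa}{\sigma\sqrt{2\pi}}=\kappa\Big(1+\frac{Lw}\sigma\Big).$$

So (4.1) is best possible. Moreover, $(\mathbb E\|x_q-x_0\|^k)^{1/k}$ has order $q^{1/k}$, so the $L^1$ norm cannot be replaced by an $L^k$ norm with $k>1$. Finally, $\varphi(p,q)=R\min\{0,p_1+L\kappa q\}+\kappa p_2q$ has a concave kink in $q$ for every fixed $p$. Averaging is therefore essential in Theorem 4.1 (b). $\square$

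The last two examples concern the hypotheses on $h$ and $F$ in Theorem 3.1. In both, $D=[0,1]$, the mapping $F$ is bounded and Lipschitz on $D$, and $\varphi$ is locally Lipschitz on $\mathbb R^2\times D$.

**Example 4.2.** *A Hölder continuous gradient is not enough.* Choose a smooth function $\beta$ with support in $(-1,1)$ and with $\beta(t)=t$ near $0$. Put $\ell_j:=4^{-j}$, $F(q):=[-2,2]\times\{q\}$ and

$$h(x):=\tfrac12x_1^2+\sum_{j\ge1}j\,\ell_j^2\,\beta(x_2/\ell_j-2)\cos(x_1/\ell_j).$$

The summands have disjoint supports and $C^{1,\alpha}$ norms of order $j\ell_j^{1-\alpha}$. So $\nabla h$ is locally Hölder continuous with every exponent $\alpha<1$.

Fix $j$ and let $q=2\ell_j+\delta$ with $\delta\geq 0$ small. For $|p_1|\le1$, the problem is strongly convex in $x_1$, and its solution satisfies $x_1+p_1=j\delta\sin(x_1/\ell_j)$. With $W=[-1,1]^2$, this gives

$$\liminf_{\delta\downarrow0}\frac1\delta\int_W\|x_{2\ell_j+\delta}-x_{2\ell_j}\|\,dp\ge2j\int_{-1}^1|\sin(t/\ell_j)|\,dt.$$

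The right-hand side tends to infinity with $j$, so (1.2) fails. $\square$

**Example 4.3.** *Polyhedrality cannot be replaced by smoothness, convexity and Slater's condition.* Let $g(t):=\varepsilon e^{-1/t^2}\sin(1/t)$ and $g(0):=0$, with $\varepsilon>0$ so small that $|g|,|g'|,|g''|\le1$. Take $h=0$ and

$$F(q):=\{x\in\mathbb R^2\mid -1\le x_1\le1,\ \ x_1^2+q\le x_2,\ \ x_1^2+g(x_1)\le x_2,\ \ x_2\le3\}.$$

All constraints are $C^\infty$ and jointly convex in $(q,x)$, and $(0,2)$ is a Slater point for each $q\in D$.

Put $u_q(t):=t^2+\max\{q,g(t)\}$. For $p\in W:=[-6,6]\times[1,2]$, the first coordinate of $x_q(p)$ minimizes the strictly convex function $p_2u_q(t)+p_1t$ on $[-1,1]$. Computing the area between two monotone graphs in both coordinate directions gives, for fixed $p_2$,

$$\int_{-6}^6\big|(x_q(p))_1-(x_0(p))_1\big|\,dp_1=p_2\int_{-1}^1|u_q'(t)-u_0'(t)|\,dt.$$

The function $u_q-u_0$ equals $q$ where $g\le0$, and $0$ where $g\ge q$. As $q\downarrow0$, the number of times it alternates between these two values tends to infinity. Hence $q^{-1}\int_W\|x_q-x_0\|\,dp\to\infty$, and (1.2) fails although the objective is linear. $\square$

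## References

Agarwal N, Gonen A, Hazan E (2019) Learning in non-convex games with an optimization oracle. Proc Conference on Learning Theory, PMLR 99

Ahmed S, Cabral FG, da Costa BFP (2022) Stochastic Lipschitz dynamic programming. Math Program 191:755–793

Ambrosio L, Fusco N, Pallara D (2000) Functions of bounded variation and free discontinuity problems. Oxford University Press, Oxford

Bank B, Guddat J, Klatte D, Kummer B, Tammer K (1982) Non-linear parametric optimization. Akademie-Verlag, Berlin

Burtscheidt J, Claus M, Dempe S (2020) Risk-averse models in bilevel stochastic linear programming. SIAM J Optim 30:377–406

Camacho J, Cánovas MJ, Gfrerer H, Parra J (2023) Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034

Cánovas MJ, Fukushima M, Parra J (2025) Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455

Claus M (2021) On continuity in risk-averse bilevel stochastic linear programming with random lower level objective function. Oper Res Lett 49:412–417

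Klatte D (1985) On the Lipschitz continuity of optimal solutions in parametric problems of quadratic optimization and linear complementarity. Optimization 16:819–831

Klatte D (2026) Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping. Comput Manag Sci 23(1):4

Klatte D, Thiere G (1995) Error bounds for solutions of linear equations and inequalities. Z Oper Res 41:191–214

Kružkov SN (1970) First order quasilinear equations in several independent variables. Math USSR Sbornik 10:217–243

Li H, Cui Y (2022) A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269

Mangasarian OL, Shiau TH (1987) Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J Control Optim 25:583–595

McShane EJ (1934) Extension of range of functions. Bull Amer Math Soc 40:837–842

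Nouiehed M, Pang J-S, Razaviyayn M (2019) On the pervasiveness of difference-convexity in optimization and statistics. Math Program Ser B 174:195–222; correction 174:223–224

Robinson SM (1981) Some continuity properties of polyhedral multifunctions. Math Program Study 14:206–214

Spingarn JE, Rockafellar RT (1979) The generic nature of optimality conditions in nonlinear programming. Math Oper Res 4:425–430

Suggala AS, Netrapalli P (2020) Online non-convex learning: following the perturbed leader is optimal. Proc Algorithmic Learning Theory, PMLR 117; arXiv:1903.08110

van den Dries L (1998) Tame topology and o-minimal structures. Cambridge University Press, Cambridge

Walkup D, Wets RJ-B (1969) A Lipschitzian characterization of convex polyhedra. Proc Amer Math Soc 23:167–173

Wang Y, Hu S (2026) Upper Hölderian with explicit exponent of solution mapping with applications to ball constrained least squares problems. arXiv:2608.22436
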